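# Exploding Kurtosis at Every Width: A Two-Thirds Power Law for Variance-Preserving GELU and SiLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** He-initialized ReLU networks of bounded width keep their theoretical variance constant, yet their kurtosis explodes and their empirical variance vanishes. We determine how far this result can be strengthened for GELU and SiLU. We consider fully connected, bias-free networks with Gaussian weights, scaled so that every layer has theoretical variance exactly $s\ge1$. For these activations, both phenomena occur for every sequence of widths and every input distribution. At constant width $w\ge2$ and depth $d$, the kurtosis is at least a constant times $s^{-1}(d/\log w)^{2/3}$, and the empirical variance of $n$ samples is exponentially small with high probability once $d\gg(ns)^{3/2}\log w$. An example shows that both bounds are sharp up to constants for large $w$ and $d\le w^{1-\varepsilon}$. In the same range, for Gaussian inputs of fixed dimension, we find the exact asymptotics $K d^{2/3}/s$ of the kurtosis, with $K\approx3.53$ for GELU and $K\approx12.9$ for SiLU. The mechanism is a form of Ostwald ripening, in which large signals grow at the expense of small ones.

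**Keywords:** empirical variance · kurtosis · GELU · SiLU · coarsening.

## 1 Introduction

A standard rule for initializing a deep network is to scale each weight matrix so that the variance of the pre-activations does not change with depth [10]. Grzejdziak-Zdziarski, Tax, and Loog [7] showed what this rule hides in leaky ReLU networks of bounded width. The output kurtosis tends to infinity, and they concluded that the variance observed on a finite data set tends to zero. They left open whether another activation function could mitigate the problem.

For ReLU, the effect comes from finite width. With Gaussian weights, a layer of width $w_l$ multiplies the kurtosis by $1+5/w_l$. The kurtosis therefore hardly changes until the depth is comparable to the width, and it stays bounded if the widths grow quickly.

Here, we apply the same rule to GELU [11] and SiLU [6], with Gaussian weights, no biases, and theoretical variance $s\ge1$. We prove that no choice of widths bounds the kurtosis (Theorem 1). At constant width, we prove a lower bound of order $s^{-1}(d/\log w)^{2/3}$ that holds for all input distributions (Theorem 2). The empirical variance then decays exponentially, at a rate that does not involve the widths (Theorem 3). For $d\le w^{1-\varepsilon}$, two examples show that these results cannot be improved in general. One matches the bounds up to constants (Theorem 4). The other uses Gaussian inputs and gives the exact growth of the kurtosis and the shape of the surviving signals (Theorem 5).

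The reason is that these activations transmit a larger fraction of a large signal than of a small one. When the total variance is held fixed, signals compete for it. At depth $d$, all of it is carried by a fraction of about $d^{-2/3}$ of the signals.

In Section 2, we review earlier work, and in Section 3, we fix the setting. Section 4 proves the lower bounds on the kurtosis, and Section 5 treats the empirical variance. Section 6 contains the examples. We discuss limitations in Section 7.

## 2 Related work

For ReLU networks, [9] identified $\sum_l 1/w_l$ as the quantity that controls the fluctuations of layer norms, and [8] proved a log-normal limit. [7] derived an exact recursion for the kurtosis under general symmetric weights. [13] proved limit theorems for the log-norm at fixed width, and [3] studied related finite-width random walks for other activations. [17] showed that the sample variance of ReLU networks also decays slowly at infinite width, because the inputs become aligned. [14] observed heavy tails in batch-normalized networks.

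The closest results on our activations are due to [20], who showed that the bias-free critical point of GELU and SiLU is unstable and that a half-stable one exists with biases; see also [15,21]. These analyses keep the weight variance fixed across layers. The instability that starts our mechanism is therefore known. The question here is what happens when every layer is retuned to restore the variance, which is the aim of methods such as [2,18]. We know of no earlier growth law for the kurtosis in that setting.

Competition for a conserved quantity is the subject of the Lifshitz–Slyozov–Wagner theory of Ostwald ripening [16,23]. For large signals, our dynamics is close to the solvable model of Carr and Penrose [4], with a different conserved quantity. A diffusive version of that model was studied by [5]. From [4,19] we take the idea that the limiting profile is inherited from the upper tail of the initial distribution. We do not use their theorems.

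## 3 Preliminaries

Let $\phi(z)=zF(z)$, where $F$ is the standard normal distribution function (GELU) or the logistic one (SiLU), and let $f=F'$. Positive constants $c,C$ depend only on this choice unless stated otherwise, and may change from line to line.

**Definition 1 (Variance-preserving network).** *Let $s\ge1$, and let $\mathbf x\in\mathbb R^{w_0}$ be a random input with $0<\mathbb E|\mathbf x|^2<\infty$. Set*
$$\mathbf y^{(1)}=\mathbf W^{(1)}\mathbf x,\qquad \mathbf y^{(l+1)}=\mathbf W^{(l+1)}\phi(\mathbf y^{(l)}),\qquad \mathbf y^{(l)}\in\mathbb R^{w_l}.$$
*All weights are centered Gaussians, independent of each other and of $\mathbf x$. Those in $\mathbf W^{(1)}$ have variance $s/\mathbb E|\mathbf x|^2$. Those in $\mathbf W^{(l+1)}$ have variance $2\gamma_l/w_l$, where the gain $\gamma_l$ is the number for which $\mathrm{Var}[y_1^{(l+1)}]=s$.*

For ReLU, this gives $\gamma_l=1$, which is He-initialization. Constant width means $w_l=w$ for all $l\ge1$. We write $G_l=\prod_{j<l}\gamma_j$.

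Conditionally on the previous layers, $\mathbf y^{(l)}$ has i.i.d. Gaussian entries with some variance $q_l$. Thus $\mathbf y^{(l)}=\sqrt{q_l}\,\mathbf g^{(l)}$, where the $\mathbf g^{(l)}$ are independent standard Gaussian vectors, independent of $\mathbf x$, and
$$q_1=\frac{s|\mathbf x|^2}{\mathbb E|\mathbf x|^2},\qquad q_{l+1}=\gamma_lq_lZ_l,\qquad Z_l=\frac2{w_l}\sum_i (g_i^{(l)})^2F(\sqrt{q_l}\,g_i^{(l)})^2. \tag{1}$$
We have $\mathbb E q_l=s$. We track the kurtosis and a measure of the fraction of surviving signals,
$$\kappa_l=\mathrm{Kurt}[y_1^{(l)}]=\frac{3\,\mathbb E q_l^2}{s^2}\in[3,\infty],\qquad N_l=\mathbb E\frac{q_l}{1+q_l}.$$

For a standard Gaussian $g$, define
$$h(q)=2\,\mathbb E\big[g^2F(\sqrt q g)F(-\sqrt q g)\big],\qquad r=1-h,\qquad V(q)=q\,r(q),\qquad \theta(q)=\frac{qV'(q)}{V(q)}-1.$$
Since $F(z)+F(-z)=1$, we have $\mathbb E[Z_l\mid q_l]=r(q_l)$. Hence
$$1/\gamma_l=\mathbb E[q_l\,r(q_l)]/s. \tag{2}$$
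Finally, put $\mu=5/(3\sqrt2\,\pi)$ for GELU and $\mu=2\pi^2/(3\sqrt{2\pi})$ for SiLU, and let $\alpha=3\mu/2$.

**Lemma 1.**

1. *$h$ is continuous and strictly decreasing, $h(0)=1/2$, and $c\le(1+q)^{3/2}h(q)\le C$.*
2. *For $q>0$, we have $0<\theta(q)\le C(1+q)^{-3/2}$. The ratio $\log(1+\theta)/\log(1/r)$ is bounded away from zero on every interval $[u,\infty)$ with $u>0$.*
3. *$T(v)=V(v^{2/3})^{3/2}$ is an increasing bijection of $[0,\infty)$ with $2^{-3/2}v\le T(v)\le v$. For $v\ge1$,*
$$T(v)=v-\alpha+O(v^{-2/3}),\qquad \log T'(v)=O(v^{-5/3}).$$
4. *The function $M(z)=F(z)(F(z)+zf(z))$ satisfies $-1/32\le M\le3/2$, and $M(z)\ge1/4$ for $z\ge0$.*

The proof is in Appendix A. By part 1, we can fix $q_-\in(0,1]$ and $\delta\in(0,1/6)$ such that
$$r(q_-)\le(1-3\delta)\,\tfrac12\big(r(\tfrac12)+\tfrac12\big). \tag{3}$$

For fixed $\mathbf g^{(l)}$, differentiating (1) gives $\partial q_{l+1}/\partial q_l=\gamma_lY_l$, where
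$$Y_l=\frac2{w_l}\sum_i(g_i^{(l)})^2M(\sqrt{q_l}\,g_i^{(l)}),\qquad \mathbb E[Y_l\mid q_l]=V'(q_l)\ge\tfrac12.$$
Write $Z_l=r(q_l)(1+a_l)$ and $Y_l=V'(q_l)(1+a_l')$.

Call a vector $\mathbf g$ *balanced* if $\sum_{g_i>0}g_i^2>\frac18\sum_{g_i<0}g_i^2$. This depends only on its direction. By Lemma 1.4, if $\mathbf g^{(l)}$ is balanced, then $Y_l>0$ for every value of $q_l$.

Let $\mathcal E(d,t)$ be the event that, for all $l<d$, the vector $\mathbf g^{(l)}$ is balanced, $|a_l|,|a_l'|\le\delta$, and
$$\Big|\sum_{j\le l}\log(1+a_j)\Big|\le t,\qquad \Big|\sum_{j\le l}\log(1+a_j')\Big|\le t.$$

**Lemma 2.**

1. *Conditionally on the previous layers, $\mathbb E a_l=0$, $\mathbb E a_l^2\le C/w_l$, $\mathbb E(1+a_l)^4\le1+C/w_l$, and $\mathbb E\sqrt{1+a_l}\le1-c/w_l$.*
2. *At constant width $w$, if $t\ge Cd/w$, then*
$$\mathbb P(\mathcal E(d,t)^c\mid\mathbf x)\le Cde^{-cw}+4e^{-cwt^2/d}.$$

The proof is in Appendix B.

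## 4 Theory

We first show that the distribution of $q_l$ spreads out with every layer (Proposition 1), and we relate $N_l$ to the kurtosis and the gains (Lemma 3). This suffices for Theorem 1. The rate in Theorem 2 needs an additional bound on the product of the gains (Lemma 4).

**Proposition 1.** *The sequence $\kappa_l$ is non-decreasing, $N_l$ is non-increasing, and*
$$N_d\le\sqrt s\,\exp\Big(-c\sum_{l<d}1/w_l\Big).$$

*Proof.* We use the single-crossing argument for convex order [12]. By (2), there is $q_*>0$ with $\gamma_lr(q_*)=1$. The difference $\gamma_lV(q)-q$ has the sign of $q-q_*$. For a differentiable concave function $\psi$ and $q>0$, it follows that
$$\psi(\gamma_lV(q))-\psi(q)\le\psi'(q)(\gamma_lV(q)-q)\le\psi'(q_*)(\gamma_lV(q)-q).$$
At $q=q_l$, the right side has mean zero. Together with Jensen's inequality, this gives
$$\mathbb E\psi(q_{l+1})\le\mathbb E\psi(\gamma_lV(q_l))\le\mathbb E\psi(q_l).$$
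Take $\psi(q)=q/(1+q)$ and $\psi(q)=-q^2$ to get the two monotonicity claims. If $\mathbb Eq_l^2=\infty$, then $\mathbb Eq_{l+1}^2\ge\mathbb Eq_l^2/4=\infty$ directly.

For $\psi(q)=\sqrt q$, Lemma 2.1 improves the first inequality by a factor $1-c/w_l$. The last claim follows because $N_d\le\mathbb E\sqrt{q_d}$. ∎

**Lemma 3.** *For every $l$,*
$$\kappa_l\ge\frac3{2N_l},\qquad c\,(N_l/s)^{3/2}\le\log\gamma_l\le C\,N_l/s,$$
*and $\gamma_lr(q)\le1-3\delta$ for all $q\le q_-$.*

*Proof.* By Cauchy–Schwarz and $s\le s^2\le\mathbb Eq_l^2$, we have $s^2\le N_l(s+\mathbb Eq_l^2)\le2N_l\mathbb Eq_l^2$. This is the first claim.

Let $\hat{\mathbb E}$ denote expectation with the weight $q_l/s$. Then $N_l/s=\hat{\mathbb E}(1+q_l)^{-1}$. By (2) and Lemma 1.1, $\log\gamma_l$ is within constant factors of $\hat{\mathbb E}(1+q_l)^{-3/2}$. This quantity lies between $(N_l/s)^{3/2}$ and $N_l/s$.

Since $s\ge1$, the event $q_l\ge1/2$ has weighted probability at least $1/2$. Hence $1/\gamma_l\ge\frac12(r(\frac12)+\frac12)$, and (3) gives the last claim. ∎

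**Theorem 1.** *For every variance-preserving network, with any sequence of widths and any input distribution, $N_d\to0$ and $\kappa_d\to\infty$.*

*Proof.* By Lemma 3, it suffices to show that $N_d\to0$. If $\sum_l1/w_l=\infty$, this follows from Proposition 1.

Suppose that the sum is finite and $\inf_lN_l>0$. By Lemma 3, there is $u\in(0,1/4)$ with $\gamma_l\ge1+4u$ for all $l$. Choose $Q$ with $(1+4u)\,r(Q)(1-u)\ge1+u$. By Chebyshev's inequality, we can choose $k\ge2$ such that, conditionally on $q_k$, all $a_l$ with $l\ge k$ exceed $-u$ with probability at least $1/2$.

On this event, if $q_k>Q$, then $q_l$ grows by a factor of at least $1+u$ in every later layer. Since $\phi$ is unbounded, $\mathbb P(q_k>Q)>0$. We obtain
$$s=\mathbb Eq_d\ge\tfrac12\,\mathbb P(q_k>Q)\,Q\,(1+u)^{d-k}$$
for all $d\ge k$, which is impossible. ∎

For the rate, we use a dichotomy. If many signals survive, Lemma 3 forces large gains. But large gains make the output so sensitive to the size of the first layer that few signals can end at a moderate value.

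**Lemma 4.** *Consider constant width $w$, and let $A\ge1$, $d\ge2$, and $s\le d\le Aw\log d$. Suppose that $\log|\mathbf y^{(1)}|^2$ has density at most $B$ on $\mathbb R$, apart from a possible atom at $-\infty$. Then, with $C$ depending also on $A$,*
$$N_d\le C/d+B\,d^{C}G_d^{-c}.$$

*Proof.* Let $I=[1/d,d^2]$. Markov's inequality gives $N_d\le2/d+\mathbb P(q_d\in I)$. Put $\mathcal E=\mathcal E(d,C_1\log d)$. Since $w\ge d/(A\log d)$, Lemma 2.2 gives $\mathbb P(\mathcal E^c)\le C/d$ for large enough $C_1$.

Assume that $\mathcal E$ holds and $q_d\in I$. If $q_l\le q_-$, then $q_{l+1}\le(1-\delta)q_l$ by Lemma 3. The layers with $q_l\le q_-$ therefore form a final segment. As $q_d\ge1/d$, this segment has at most $C\log d$ layers, and $q_1\ge q_-/d$. Taking logarithms in (1) gives
$$\sum_{l<d}\log\frac1{r(q_l)}=\log G_d+\log\frac{q_1}{q_d}+\sum_{l<d}\log(1+a_l)\ge\log G_d-C\log d.$$
Each layer of the final segment contributes at most $\log2$ to the left side. Applying Lemma 1.2 to the other layers, and using $\theta>0$ throughout, we get
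$$\prod_{l<d}\frac{Y_l}{Z_l}=\prod_{l<d}(1+\theta(q_l))\frac{1+a_l'}{1+a_l}\ge G_d^{\,c}\,d^{-C}=:J. \tag{4}$$

Now condition on the direction of $\mathbf g^{(1)}$ and on $\mathbf g^{(2)},\dots,\mathbf g^{(d-1)}$, and assume that all these vectors are balanced. The variable $t=\log|\mathbf y^{(1)}|^2$ is independent of this information. We can write $\log q_d=\Psi(t)$, where $\Psi$ is continuously differentiable and $\Psi'=\prod_{l<d}Y_l/Z_l$ is positive everywhere.

Because $\Psi$ is increasing, the set of $t$ with $\Psi(t)\in[-\log d,2\log d]$ and $\Psi'(t)\ge J$ has Lebesgue measure at most $3\log d/J$. By (4),
$$\mathbb P(\mathcal E,\ q_d\in I)\le3B\log d/J.\qquad∎$$

**Theorem 2.** *For every variance-preserving network of constant width $w$, every input distribution, and every depth $d$,*
$$N_d\le Cs\Big(\frac{L}{d}\Big)^{2/3},\qquad \kappa_d\ge\frac cs\Big(\frac dL\Big)^{2/3},\qquad L=\log(2w).$$
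*If $\log|\mathbf x|$ has a density bounded by $B\ge1$, the same bounds hold with $L=\log(2Bd)$, whatever the width.*

*Proof.* By Lemma 3, only the bound on $N_d$ needs proof. It is trivial if $d=1$ or $s>d$. For a large enough constant $A$, Proposition 1 gives $N_d\le\sqrt s/d$ whenever $d>Aw\log d$. We may therefore assume that $d\ge2$ and $s\le d\le Aw\log d$.

We have $\log|\mathbf y^{(1)}|^2=\log q_1+\log|\mathbf g^{(1)}|^2$, with independent summands. The density of the second summand has maximum $k^ke^{-k}/\Gamma(k)$, where $k=w/2$. By Stirling's formula, this is at most $\sqrt w$. So Lemma 4 always applies with $B=\sqrt w$, and it also applies with the $B$ of the statement when that exists.

Lemma 4 shows that either $N_d\le C/d$, in which case we are done, or $\log G_d\le C\log(2Bd)$. In the second case, Lemma 3 and the monotonicity of $N_l$ give
$$c\,(d-1)(N_d/s)^{3/2}\le\sum_{l<d}\log\gamma_l\le C\log(2Bd).$$
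This proves the claim with $L=\log(2Bd)$. Finally, $\log(2\sqrt w\,d)\le C\log(2w)$ in our range of $d$. ∎

## 5 Vanishing empirical variance

Let $\mathbf x_1,\dots,\mathbf x_n$, with $n\ge2$, be inputs that each have the distribution of $\mathbf x$ and are independent of the weights. They pass through the same network. Let $S_l^2$ be the empirical variance of the $n$ resulting values of $y_1^{(l)}$, with denominator $n-1$. Put $\rho=\sqrt{1-3\delta}<1$, which depends only on the activation.

**Theorem 3.** *For every variance-preserving network and any widths,*
$$\mathbb P\big(S_l^2>\rho^{\,l}\text{ for some }l\ge d\big)\le Cn\,N_{\lceil d/2\rceil}.$$
*In particular, almost surely $S_l^2\le\rho^l$ for all large $l$. At constant width $w$, the probability above is at most $Cns\,(\log(2w)/d)^{2/3}$.*

*Proof.* The empirical variance is at most twice the largest squared output. By a union bound, it suffices to consider one input.

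Let $k=\lceil d/2\rceil$, and let $\tau$ be the first $l\ge k$ with $q_l>q_-$. By Lemma 3,
$$\rho^{-2(\min(l,\tau)-k)}\,q_{\min(l,\tau)}\,\mathbf 1\{q_k\le q_-\},\qquad l\ge k,$$
is a non-negative supermartingale. Its initial mean is at most $2N_k$. Since also $\mathbb P(q_k>q_-)\le2N_k/q_-$, we get
$$\mathbb P(\tau<\infty)\le4N_k/q_-,\qquad \mathbb E[q_l;\tau>l]\le2N_k\,\rho^{2(l-k)}.$$
Markov's inequality gives
$$\mathbb P\big(\tau>l,\ 2(y_1^{(l)})^2>\rho^l\big)\le4N_k\,\rho^{\,l-2k}.$$
The sum of these bounds over $l\ge d$ is at most $CN_k$. The remaining claims follow from Theorems 1 and 2. ∎

## 6 Examples

Throughout this section, the width is constant, $\varepsilon\in(0,1)$ is fixed, and $d\le w^{1-\varepsilon}$. We put $\Delta=w^{-\varepsilon/3}$ and $\mathcal E=\mathcal E(d,\Delta)$. For large $w$, Lemma 2 and $Z_l\le1+a_l$ give
$$\mathbb P(\mathcal E^c\mid\mathbf x)\le\exp(-w^{\varepsilon/4}),\qquad \mathbb E[q_l^4\mid\mathbf x]\le C\,G_l^4q_1^4\quad(l\le d). \tag{5}$$

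### 6.1 Sharpness of the bounds

For $m\ge s$, let the *two-point input* with parameter $m$ equal a fixed unit vector with probability $s/m$, and zero otherwise.

**Theorem 4.** *There is $c_\varepsilon>0$ such that the following holds for all sufficiently large $w$, uniformly in $m\ge s\ge1$. If*
$$d\le\min\big(c_\varepsilon m^{3/2}\log w,\ w^{1-\varepsilon}\big),$$
*then the two-point input gives $\kappa_d\le4m/s$. If moreover $m=ns$ and the $n\ge2$ samples are independent, then $\mathbb P(S_d^2\ge s/4)\ge1/6$.*

*Proof.* Condition on $\mathbf x\ne0$, so that $q_1=m$ and $\mathbb Eq_l=m$. We show by induction on $l\le d$ that
$$q_l=m(1+o(1))\ \text{ on }\mathcal E,\qquad \mathbb E[q_l^2;\mathcal E^c]\le m^2/w^2,$$
where $o(1)$ is uniform as $w\to\infty$. This is clear for $l=1$. Assume that it holds up to layer $l<d$. We use only that $q_j\in[m/2,2m]$ on $\mathcal E$ and that $\mathbb E[q_j;\mathcal E^c]\le m/w$, for $j\le l$.

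By (2), $1/\gamma_j\ge r(m/2)(1-1/w)$ for $j\le l$. Hence $\log G_{l+1}\le Cdm^{-3/2}+2\le\log w$ if $c_\varepsilon$ is small. Cauchy–Schwarz and (5) now give the second claim for $l+1$.

For the first claim, take two outcomes in $\mathcal E$, and let $D_j$ be the difference between their values of $\log q_j$. Let $E_j$ be the difference between their values of $\sum_{i<j}\log(1+a_i)$, so that $|E_j|\le2\Delta$. By the mean value theorem and Lemma 1.2,
$$D_{j+1}-E_{j+1}=D_j-E_j+\theta_jD_j,\qquad 0\le\theta_j\le Cm^{-3/2}\quad(j\le l).$$
Thus $|D_j-E_j|+2\Delta$ grows by a factor of at most $1+\theta_j$ per layer. Starting from $D_1=E_1=0$, we get
$$|D_{l+1}|\le2\Delta\exp(Cdm^{-3/2})\le2w^{-\varepsilon/6}$$
if $c_\varepsilon$ is small. So all values of $q_{l+1}$ on $\mathcal E$ agree up to a factor $1+o(1)$. Their conditional mean is $m(1+o(1))$, which completes the induction.

Removing the conditioning gives $\kappa_d=(3+o(1))m/s$. If $m=ns$, then with probability at least $1/e$ exactly one sample is non-zero. In that case $S_d^2=q_d(g_1^{(d)})^2/n$. The last claim follows because $e^{-1}\,\mathbb P(g^2\ge1/2)>0.17$. ∎

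Choose $m=\max\{s,(d/(c_\varepsilon\log w))^{2/3}\}$ and compare with Theorem 2. For large $w$ and $d\le w^{1-\varepsilon}$, the smallest kurtosis over all input distributions is of order
$$\max\Big\{1,\ \frac1s\Big(\frac d{\log w}\Big)^{2/3}\Big\}.$$
Likewise, by Theorems 3 and 4, the largest depth to which the empirical variance of $n$ samples can survive is of order $(ns)^{3/2}\log w$, provided this is at most $w^{1-\varepsilon}$.

### 6.2 The exact law for Gaussian inputs

The two-point input was adapted to the depth. We now show that a single, standard input distribution attains the exponent $2/3$.

**Theorem 5.** *Fix $s\ge1$ and $w_0$, and let $\mathbf x\sim\mathcal N(0,I_{w_0})$. As $d\to\infty$ with $d\le w^{1-\varepsilon}$,*
$$\kappa_d\sim\frac{3\,\Gamma(7/3)}{s\,\Gamma(5/3)}\Big(\frac{9\mu d}4\Big)^{2/3}.$$
*Moreover, for every $y>0$,*
$$\mathbb P\Big(q_d^{3/2}>\frac{9\mu d}4\,y\Big)\sim\frac s{\Gamma(5/3)}\Big(\frac{9\mu d}4\Big)^{-2/3}e^{-y}.$$

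Thus the surviving variances have a Weibull distribution with shape $3/2$, on the scale $d^{2/3}$. Neither limit depends on $w_0$.

*Proof.* Constants may now depend on $s$ and $w_0$. Put $v_l=q_l^{3/2}$, $X=v_1$, and $\Lambda_l=G_l^{3/2}$. Using the gains of the actual network, define the noise-free maps
$$\Phi_1(v)=v,\qquad \Phi_{l+1}=\gamma_l^{3/2}\,T\circ\Phi_l.$$
Fix a large level $R$, and let $\xi_l=\Phi_l^{-1}(R)$. We write $P\approx P'$ if $|\log(P/P')|\le CR^{-2/3}+o(1)$. Here $C$ does not depend on $R$, and $o(1)$ refers to $l\to\infty$ at fixed $R$, uniformly over $l\le d\le w^{1-\varepsilon}$.

Since $\log|\mathbf x|$ has a bounded density, Theorem 2 and Lemma 3 give
$$N_l\le Cl^{-5/8},\qquad 1\le\gamma_l^{3/2}\le1+\omega_l,\qquad \omega_l:=Cl^{-5/8}. \tag{6}$$

*Step 1: moving the noise to the input.* Let $X^\pm=e^{\pm3\Delta/2}X$. We claim that on $\mathcal E$,
$$\Phi_l(X^-)\le v_l\le\Phi_l(X^+)\qquad(l\le d). \tag{7}$$
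Put $D_l=\frac23\log(\Phi_l(X^+)/v_l)$, so that $D_1=\Delta$. The map $u\mapsto\log V(e^u)$ has slope $1+\theta\ge1$. Hence $D_l\ge0$ implies $D_{l+1}\ge D_l-\log(1+a_l)$. By induction, $D_l\ge\Delta-\sum_{j<l}\log(1+a_j)\ge0$. The lower bound follows in the same way.

In particular, $\mathbb P(X^->\xi_l)\le2N_l+\mathbb P(\mathcal E^c)\to0$. Since $X$ has unbounded support, $\xi_l\to\infty$.

*Step 2: $\Phi_l$ is almost affine above $\xi_l$.* By Lemma 1.3, there is $R_0\ge1$ with $T^{-1}(z)\ge z+\alpha/2$ for $z\ge R_0$. Assume $R\ge2R_0$, and choose $j_0$ with $\omega_{j_0}\le\min\{1,\alpha/(8R_0)\}$. We claim that
$$\Phi_j(\xi_l)\ge\min\Big\{R+\frac{\alpha(l-j)}4,\ \frac\alpha{4\omega_j}\Big\}\qquad(j_0\le j\le l).$$
This holds for $j=l$. If it holds for $j+1$, then
$$\Phi_{j+1}(\xi_l)\ge z:=\min\{R+\alpha(l-j-1)/4,\ \alpha/(4\omega_j)\}\ge2R_0.$$
It follows that
$$\Phi_j(\xi_l)\ge T^{-1}\big(z/(1+\omega_j)\big)\ge z-\omega_jz+\alpha/2\ge z+\alpha/4,$$
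which proves the claim.

Consequently, for $j_1\ge j_0$ and $v\ge\xi_l$,
$$\sum_{j=j_1}^{l-1}\Phi_j(v)^{-5/3}\le CR^{-2/3}+Cj_1^{-1/24}.$$
For each fixed $j<j_1$, we have $\Phi_j(v)\ge2^{-3j/2}\xi_l\to\infty$. Now $\Phi_l'(v)=\Lambda_l\prod_{j<l}T'(\Phi_j(v))$. Applying Lemma 1.3 and taking $j_1$ large gives $\Phi_l'(v)\approx\Lambda_l$. Therefore
$$\Phi_l(v)-R\approx\Lambda_l(v-\xi_l)\qquad\text{uniformly in }v>\xi_l. \tag{8}$$
By (6) and Lemma 1.3,
$$\Phi_l(\xi_{l+1})=T^{-1}(R\gamma_l^{-3/2})=R+\alpha+O(R^{-2/3})+o(1).$$
So (8) also gives
$$\xi_{l+1}-\xi_l\approx\alpha/\Lambda_l. \tag{9}$$

*Step 3: the moments.* Call $l\le d$ *admissible* if $\xi_j\le w^{\varepsilon/10}$ and $\log G_j\le w^{\varepsilon/10}$ for all $j\le l$. We assume admissibility for now and verify it in Step 5.

The variable $X$ is a constant multiple of $(\chi^2_{w_0})^{3/2}$. Its hazard rate satisfies $\eta(v)\sim c\,v^{-1/3}$. Given $X>v$, the scaled excess $\eta(v)(X-v)$ has survival function
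$$y\mapsto\exp\Big(-\int_v^{v+y/\eta(v)}\eta\Big).$$
As $v\to\infty$, this tends to $e^{-y}$, a standard fact about residual lifetimes [1]. For large $v$ and $y\ge1$, it is at most $\exp(-cy^{2/3})$, so all moments converge too.

Put
$$p_l=\mathbb P(X>\xi_l),\qquad b_l=\Lambda_l/\eta(\xi_l),$$
and note that $b_l\to\infty$. Admissibility gives $\Delta\,\xi_l^{2/3}\to0$. Hence $\mathbb P(X^\pm>\xi_l)\sim p_l$, and the excess of $X^\pm$ over $\xi_l$ has the same limit as that of $X$. By (8),
$$\mathbb E\big[\Phi_l(X^\pm)^k;\ X^\pm>\xi_l\big]\approx\Gamma(1+k)\,p_l\,b_l^k,\qquad k\in\{\tfrac23,\tfrac43\}.$$

To pass from $\Phi_l(X^\pm)$ to $v_l$, we use (7) and bound two errors. By (6), the event $v_l\le R$ contributes $o(1)$ to $\mathbb Eq_l$ and to $\mathbb Eq_l^2$. By (5), Cauchy–Schwarz, and $\Phi_l(v)\le\Lambda_lv$, the event $\mathcal E^c$ contributes at most $CG_l^2\exp(-w^{\varepsilon/4}/2)=o(1)$ to each of the expectations involved. We obtain
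$$s\approx\Gamma(5/3)\,p_l\,b_l^{2/3},\qquad \mathbb Eq_l^2\approx\Gamma(7/3)\,p_l\,b_l^{4/3}. \tag{10}$$
In the second relation, the additive errors are negligible because the first relation implies $p_lb_l^{4/3}\to\infty$.

*Step 4: the time scale.* By (9),
$$\log(p_l/p_{l+1})=\int_{\xi_l}^{\xi_{l+1}}\eta\approx\alpha/b_l\to0.$$
Combining this with (10) gives
$$p_{l+1}^{-3/2}-p_l^{-3/2}\approx\frac{3\alpha}{2b_l}\,p_l^{-3/2}\approx\frac{3\alpha}2\Big(\frac{\Gamma(5/3)}s\Big)^{3/2}.$$
For bounded $l$, the quantity $p_l^{-1}$ is bounded, since $\xi_l\le2^{3l/2}R$. We can therefore sum over the layers. Using (10) again, we get
$$b_l\approx\frac{3\alpha l}2=\frac{9\mu l}4,\qquad p_l\approx\frac s{\Gamma(5/3)}\Big(\frac{9\mu l}4\Big)^{-2/3}. \tag{11}$$

*Step 5: conclusion.* For large admissible $l$, (11) implies $\xi_l\le C(\log l)^{3/2}$ and $\Lambda_l=b_l\eta(\xi_l)\le Cl$. Also, $\xi_{l+1}\le\xi_l+C$ by (9), and $G_{l+1}\le2G_l$. For bounded $l$, all these quantities are bounded. So for large $w$, layer $1$ is admissible, and every admissible $l<d$ is followed by an admissible $l+1$. Hence $d$ is admissible.

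The formula for $\kappa_d$ follows from (10) and (11) by letting $d\to\infty$ and then $R\to\infty$. The tail formula follows in the same way from (7), (8), (11), and the exponential limit of the excess, because $\mathbb P(\mathcal E^c)=o(p_d)$. ∎

## 7 Discussion

For ReLU networks, the width assumption of [7] cannot simply be dropped. For variance-preserving GELU and SiLU networks it can, and the depth at which the empirical variance is lost changes from order $w$ to order $\log w$ at fixed $n$ and $s$. The kurtosis still grows only polynomially in the range of Theorem 5. A moderate kurtosis can thus accompany an almost complete loss of signal.

Our results concern exact preservation of the theoretical variance. They do not cover gains computed from a Gaussian approximation [2] or fitted to a single sampled network [18]. They also do not cover biases, normalization layers, skip connections, or non-Gaussian weights, and they say nothing about training. Sharpness is proved only for $d\le w^{1-\varepsilon}$. When $d\gg w\log w$, the exponential bound of Proposition 1 is stronger than Theorem 2.

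The proofs rely on $V(q)/q$ being increasing. This fails for tanh and sigmoid, so the part of the question in [7] about bounded activations needs a different argument.

## A Proof of Lemma 1

The density $f$ is even and decreasing on $[0,\infty)$, so
$$|z|f(z)\le|F(z)-\tfrac12|\le\tfrac12.$$
For $z<0$, this gives $M\ge F\,(2F-\frac12)\ge-1/32$. The other bounds in part 4 are immediate.

With $z=\sqrt q\,g$, differentiation gives
$$-qh'(q)=\mathbb E\big[g^2\,zf(z)(2F(z)-1)\big]\in(0,\tfrac12].$$
Thus $h$ is strictly decreasing, and $\theta=-qh'/r$ is positive and bounded.

Let $k(z)=2z^2F(z)F(-z)$, which decays exponentially. A change of variables gives
$$h(q)=q^{-3/2}H(q),\qquad H(q)=\frac1{\sqrt{2\pi}}\int k(z)\,e^{-z^2/(2q)}\,dz.$$
Hence $H(q)=H(\infty)+O(1/q)$ and $H'(q)=O(q^{-2})$ for $q\ge1$.

For SiLU, $F(z)F(-z)=f(z)$, so $\int k=2\pi^2/3$. For GELU, $2F(z)F(-z)$ is the probability that $z$ lies between two independent standard Gaussians $g_1,g_2$. Therefore
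$$\int k=\tfrac23\,\mathbb E\max(g_1,g_2)^3=\frac5{3\sqrt\pi}.$$
In both cases $H(\infty)=\mu$. For $q\ge1$, we conclude that
$$h(q)=\mu q^{-3/2}+O(q^{-5/2}),\qquad \theta(q)=\tfrac32h(q)+O(q^{-5/2}).$$
Parts 1 and 2 follow by continuity. Part 3 follows from $T(v)=v(1-h)^{3/2}$ and $T'(v)=(1-h)^{3/2}(1+\theta)$, evaluated at $q=v^{2/3}$. ∎

## B Proof of Lemma 2

Condition on the previous layers. Each of $a_l$ and $a_l'$ is an average of $w_l$ i.i.d. centered variables, each bounded in absolute value by $C(1+g^2)$. This gives $\mathbb Ea_l^2\le C/w_l$, $\mathbb Ea_l^4\le C/w_l^2$, and $\mathbb E(1+a_l)^4\le1+C/w_l$.

The summands of $1+a_l$ have mean one and are at most $4g^2$. They are therefore at most $1/2$ with probability at least $\mathbb P(g^2\le1/8)$, so $\mathbb Ea_l^2\ge c/w_l$. Hölder's inequality then gives
$$\mathbb E|a_l|\ge(\mathbb Ea_l^2)^{3/2}/(\mathbb Ea_l^4)^{1/2}\ge c/\sqrt{w_l}.$$
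By Cauchy–Schwarz and $\mathbb E(\sqrt{1+a_l}+1)^2\le4$,
$$1-\mathbb E\sqrt{1+a_l}=\tfrac12\,\mathbb E\big(\sqrt{1+a_l}-1\big)^2\ge\tfrac18(\mathbb E|a_l|)^2\ge c/w_l.$$
This proves part 1.

For part 2, Bernstein's inequality for sub-exponential variables [22] gives $\mathbb P(|a_l|>u)\le2e^{-cwu^2}$ for $0<u\le1$, and the same for $a_l'$. It also shows that $\mathbf g^{(l)}$ fails to be balanced with probability at most $2e^{-cw}$, since
$$\mathbb E\big[g^2(\mathbf 1\{g>0\}-\tfrac18\mathbf 1\{g<0\})\big]=7/16>0.$$
A union bound over the layers gives the term $Cde^{-cw}$.

Let $e_l=\log(1+\hat a_l)$, where $\hat a_l$ is $a_l$ clipped to $[-\delta,\delta]$. Since $|e_l-a_l|\le Ca_l^2$, the conditional mean of $e_l$ is $O(1/w)$. By the tail bound above, its centered version is conditionally sub-Gaussian with variance proxy $C/w$. Doob's maximal inequality for the exponential supermartingale gives
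$$\mathbb P\Big(\max_{l<d}\Big|\sum_{j\le l}e_j\Big|>t\ \Big|\ \mathbf x\Big)\le2e^{-cwt^2/d}\qquad(t\ge Cd/w).$$
The same argument applies to $a_l'$. When all $|a_l|$ and $|a_l'|$ are at most $\delta$, the clipping has no effect. ∎
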